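# Near-Optimal Error Bounds for Multi-Basis Exponential Decay Neurons in Spiking Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-basis Exponential Decay (MBE) neurons allow a pretrained Transformer to be converted into a spiking network without retraining. Their published error bound decreases no faster than $M^{-1/2}+T^{-1}$ with $M$ samples and $T$ timesteps, however large the number $N$ of bases. We prove that the same neuron, with a constant input bias and a suitable amplitude, approximates every activation with a bounded third derivative to error
$$O\big(M^{-3}+(\log N/N)^3+2^{-T/2}\big).$$
This covers GELU, Tanh, and the scalar functions inside Softmax and LayerNorm. More generally, for every smoothness order $p\in[1,3]$, the optimal error with a budget of $NT$ basis updates is $M^{-p}+(NT)^{-p}$, up to logarithmic factors in the second term. The lower bound allows arbitrary weights and decay rates. We also show that the published bound cannot hold at all latencies when the weights and time constants are bounded.

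## 1 Introduction

Spiking Neural Networks (SNNs) communicate through binary events, which makes them attractive for low-power inference. ANN-to-SNN conversion (A2S) obtains such a network from a pretrained model. For Transformers, the main difficulty is to reproduce the nonlinear operations with spikes.

Few-Spikes (FS) neurons address this with a threshold, a reset, and a spike intensity that vary over time (Stöckl and Maass 2021). The MBE neuron of Wang et al. (2026) runs $N$ such units in parallel and makes all three sequences decay exponentially. Their main theorem bounds the error by an empirical gap, a parametric gap, and a quantization gap. To certify an error $\varepsilon$, it requires at least order $\varepsilon^{-2}$ samples and $\varepsilon^{-1}$ timesteps.

This paper determines how accurate an MBE neuron can be. Our contributions are:

- **An improved error bound.** For smooth activations, $O(\varepsilon^{-1/3})$ samples, $O(\log(1/\varepsilon))$ timesteps, and $O(\varepsilon^{-1/3}\log(1/\varepsilon))$ bases suffice. No learned quantity appears in the bound.
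- **A third-order construction.** A spike train can encode both a ramp and a shifted staircase. Ramps give linear interpolation, whose error stops at order $N^{-2}$. A sparse family of staircases cancels the leading term of that error.
- **Matching lower bounds.** From Lipschitz targets up to third-order smoothness, the sample size is optimal up to constants and the budget $NT$ is optimal up to logarithms.
- **A limit on the value of timesteps.** With bounded weights and time constants, the error has a floor that no latency removes.

## 2 Related Work

***Error bounds for spiking neurons.*** The three-gap decomposition comes from Jiang et al. (2024). Its MBE version, Theorem 2 of Wang et al. (2026), is the closest earlier result and the only error bound for this neuron known to us. Stöckl and Maass (2021) obtain exponential accuracy for ReLU by binary coding. For other neuron models, Nguyen et al. (2025) prove a first-order rate in the width for univariate Lipschitz targets, and Guo, Wu, and Yiu (2026) give spike circuits with error of order $T^{-1/2}$. Yuan et al. (2026) obtain a second-order rate for the exponential through a piecewise linear lookup table.

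***Tools from approximation theory.*** Our ramps use expansions in non-integer bases (Rényi 1957), as beta-encoders do (Daubechies et al. 2006), together with the duality between greedy and lazy expansions (Erdős, Joó, and Komornik 1990). Our correction is a sparse grid (Smolyak 1963) in the coarse and fine digits of one scalar. Treating digits as separate variables is familiar from tensor methods (Khoromskij 2011), and periodic corrections to linear interpolation appear in Yarotsky (2017). The new step is to realize this correction in one layer of exponentially decaying bases. Our lower bounds follow the sign-counting method of Warren (1968), Goldberg and Jerrum (1995), and Maiorov and Ratsaby (1999). The rate $M^{-p}$ is known for unrestricted recovery from random points; see Krieg and Sonnleitner (2024).

## 3 Preliminary & Problem Analysis

### 3.1 Preliminary

An MBE neuron has a shared amplitude $\alpha>0$. Basis $n$ has a weight $w_n\in\mathbb R$ and decay factors $v_n,\rho_n,\delta_n\in(0,1)$ for its threshold, reset, and intensity. Each factor equals $e^{-\Delta t/\tau}$ for a time constant $\tau$. Starting from $u_n[0]=x+\beta$, for $t=0,\dots,T-1$,
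$$s_n[t]=\mathbf 1\{u_n[t]\ge \alpha v_n^t\},\qquad u_n[t+1]=u_n[t]-\alpha\rho_n^t\,s_n[t].\tag{1}$$
The output is
$$\hat f(x)=\sum_{n=1}^N w_n\sum_{t=0}^{T-1}\alpha\delta_n^t\,s_n[t].\tag{2}$$

These are the dynamics of Wang et al., with one input bias $\beta$ shared by all bases. Some shift is necessary, since otherwise no negative input produces a spike. Let $\mathcal F_{N,T}$ be the set of outputs with at most $N$ bases and at most $T$ timesteps. We write $A=\alpha\|w\|_1$ and $\bar\tau=\tau_{\max}/\Delta t$, where $\tau_{\max}$ is the largest time constant.

Adjusting $\alpha,\beta,w$ reduces any bounded input interval to $[0,1]$. For $1\le p\le3$ and $\nu=\lceil p\rceil-1$, define
$$\|f\|_{(p)}=\max\Big\{\max_{0\le j\le\nu}\|f^{(j)}\|_\infty,\ \sup_{x\ne y}\frac{|f^{(\nu)}(x)-f^{(\nu)}(y)|}{|x-y|^{p-\nu}}\Big\},$$
and let $\mathcal B_p$ be the unit ball of this norm. The case $p=1$ is the Lipschitz class.

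A training rule receives the values of $f$ at $M$ independent uniform points and returns a neuron. Its error is $\varepsilon^*=\mathbb E|f(X)-\hat f(X)|$, averaged over the sample and a fresh uniform point $X$. Throughout, $C,c_0,c_1,\dots$ are positive absolute constants, and $C$ may change from line to line.

### 3.2 Problem Analysis

**Approximation Error Analysis.** For a target with Lipschitz constant $\mathcal L_f$, Theorem 2 of Wang et al. states that
$$\varepsilon^*\le O\Big(\sqrt{\frac{N\log N\log M}{M}}+\frac{\mathcal L_f\|f\|_\infty}{NT}+\frac{A\bar\tau}{T}\Big).\tag{3}$$
We first establish limits that any such bound must respect.

**Theorem 1 (MBE Neuron Lower Bounds).** *Let $1\le p\le3$.*

*(a) Every training rule with outputs in $\mathcal F_{N,T}$ satisfies*
$$\sup_{f\in\mathcal B_p}\varepsilon^*\ \ge\ c_0\Big(\underbrace{M^{-p}}_{\text{Empirical Gap}}+\underbrace{\big(N(T+\log N)\big)^{-p}}_{\text{Parametric Gap}}+\underbrace{2^{-T}/N}_{\text{Quantization Gap}}\Big).$$

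*(b) For every $N$ and all $A_0,\tau_0\ge1$, there is a $C^\infty$ function $f\in\mathcal B_p$ such that*
$$\|f-\hat f\|_{L^1}\ge c_0\big(N\tau_0\log(2NA_0\tau_0)\big)^{-p}$$
*for every neuron with at most $N$ bases, $A\le A_0$, $\bar\tau\le\tau_0$, and any number of timesteps.*

The proof is in Appendix A. Bound (3) has two problems.

**Slow Decay in Latency.** All bases emit the same spike at $t=0$. The later steps contribute at most $A\sum_{t\ge1}e^{-t/\bar\tau}\le A\bar\tau$ in absolute value. Hence $\hat f$ is within $A\bar\tau$ of a step function with at most one jump. A continuous nonconstant $f$ has $L^1$ distance $D_f>0$ from such functions, so any neuron with error below $D_f/2$ has $A\bar\tau\ge D_f/2$. Thus (3) never certifies an error below order $1/T$, whatever the value of $N$.

**A Missing Error Floor.** Fix $N$ and train under constraints $A\le A_0$ and $\bar\tau\le\tau_0$. The right side of (3) tends to zero as $M,T\to\infty$, while the error on the target of Theorem 1(b) stays bounded away from zero. So (3), as stated, fails for every such training rule. A valid bound needs a term that survives as $T\to\infty$.

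## 4 Method

We choose the decay factors in advance and fit only the weights.

### 4.1 Ramp and Staircase Bases

Set $\beta=2\alpha$. For a knot $c\in[0,2]$, a *$c$-basis* is a basis with
$$v=\rho=\frac{\alpha+c}{2\alpha+c}.\tag{4}$$
Its resets sum to $2\alpha+c$, so it fires at every step when $x\ge c$. When $x<c$, its silent steps are the digits of $c-x$ in base $1/\rho$. Reading them with $\delta=\rho$ gives the ramp $(c-x)_+$ with exponential accuracy.

For large $\alpha$, all the factors (4) are close to $1/2$. The digits are then nearly binary, although the knot is still free. Reading only the leading digits gives a staircase with dyadic step length $h$, and $c$ controls both its endpoint and its phase.

Linear interpolation with mesh $h$ leaves an error close to $-\frac12h^2f''(x)\theta(1-\theta)$, where $\theta$ is the fractional part of $x/h$. Staircase endpoints resolve the factor in $x$, and staircase phases resolve the factor in $\theta$. A sparse grid in these two variables gains almost a further factor $h$.

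**Approximation Error Analysis.** Put $P_p(N)=N^{-p}$ for $1\le p\le2$, and $P_p(N)=(\log(2N)/N)^p$ for $2<p\le3$.

**Theorem 2 (Improved MBE Neuron Error Bounds).** *Let $1\le p\le3$. For all $N,T,M\ge1$ there is a training rule with outputs in $\mathcal F_{N,T}$ such that, for every $f$ with $\|f\|_{(p)}<\infty$,*
$$\varepsilon^*\le C\|f\|_{(p)}\Big(\underbrace{M^{-p}}_{\text{Empirical Gap}}+\underbrace{P_p(N)}_{\text{Parametric Gap}}+\underbrace{2^{-pT/6}}_{\text{Quantization Gap}}\Big).$$
*If $f$ is known, the first term can be dropped and the bound holds for $\|f-\hat f\|_\infty$. The decay factors do not depend on $f$, and the neuron satisfies $\bar\tau\le3$ and $A\le(2N)^C\|f\|_{(p)}$.*

The proof is in Appendix B. The theorem has three consequences for design.

**Number of bases:** For $p=3$ the error is almost cubic in $1/N$. Piecewise linear approximation with $N$ pieces cannot beat order $N^{-2}$ on any smooth non-affine target.

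**Initialization:** No decay factor is learned. The rule interpolates the samples by a function of least norm, which is a convex problem, and then computes the weights by explicit linear formulas.

**Number of timesteps:** The choice $T=\lceil6\log_2(2N)\rceil$ already attains $P_p(N)$. By Theorem 1(b), if $\bar\tau$ stays bounded and $A$ stays polynomial in $N$, further timesteps improve the worst-case error by at most logarithmic factors.

### 4.2 Conversion Framework

**Approximation of Nonlinear Operations.** Wang et al. reduce the nonlinearities of a Transformer to products and to five scalar functions on bounded intervals: GELU, Tanh, $2^x$, $1/x$, and $1/\sqrt x$. The last two act on mantissas, which are bounded away from zero. Theorem 2 therefore applies to all five with $p=3$, using the same decay factors.

**Approximation with Few Bases.** When $T$ is much larger than $N$, a simpler construction recovers the $1/T$ behavior of (3) with an explicit floor.

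**Proposition 3.** *Let $E_{N-1}(f)$ be the best uniform error on $[0,1]$ of a polynomial of degree at most $N-1$. For Lipschitz $f$ and $T\ge2$, some $\hat f\in\mathcal F_{N,T}$ satisfies*
$$\|f-\hat f\|_\infty\le E_{N-1}(f)+\frac{3\mathcal L_f}{T-1}.$$

The proof is in Appendix C. The five functions above are analytic, so for them $E_{N-1}(f)$ decreases exponentially in $N$.

## 5 Comparative Study

Table 1 lists the resources for worst-case error $\varepsilon$ on $\mathcal B_3$.

| | Samples $M$ | Timesteps $T$ | Budget $NT$ |
|---|---|---|---|
| Required by bound (3), $N\ge2$ | $\Omega(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-1})$ | $\Omega(\varepsilon^{-1})$ |
| **Sufficient, Theorem 2** | $O(\varepsilon^{-1/3})$ | $O(\log\frac1\varepsilon)$ | $O(\varepsilon^{-1/3}\log^2\frac1\varepsilon)$ |
| Necessary, Theorem 1(a) | $\Omega(\varepsilon^{-1/3})$ | $\log_2\frac{c_0}{N\varepsilon}$ | $\Omega(\varepsilon^{-1/3}/\log\frac1\varepsilon)$ |

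*Table 1: Comparison of guarantees. The three entries of the middle row hold simultaneously.*

The last entry follows from $N(T+\log N)\le NT(1+\log(NT))$. The last two rows hold for every $p\in[1,3]$ with $1/p$ in place of $1/3$. For $p>1$, they also show that logarithmic latency is necessary at a near-optimal budget.

## 6 Energy Estimation

Wang et al. estimate the energy of one evaluation as $NT\eta E_{\rm AC}$, where $\eta\le1$ is the firing rate and $E_{\rm AC}$ is the cost of an accumulation. In this model, Theorem 2 evaluates a smooth activation with energy $O(\varepsilon^{-1/3}\log^2(1/\varepsilon))\,E_{\rm AC}$. The model does not charge for word length, and our lower bound concerns $NT$ rather than the number of emitted spikes.

## 7 Conclusion

For smoothness orders between one and three, we have determined the sample size and, up to logarithms, the update budget that an MBE neuron needs. For the activations of a Transformer, the empirical gap becomes cubic, the parametric gap almost cubic, and the quantization gap exponential.

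The results are asymptotic and assume exact arithmetic. The third-order construction uses $\alpha$ of order up to $N^2\log N$ and polynomially large weights, so we make no claim about performance at $N=4$ and $T=16$. The exact logarithmic factors and the optimal budget for $p>3$ remain open.

## Appendix A: Proof of Theorem 1

Fix a smooth $\psi\ge0$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. For $\sigma\in\{\pm1\}^m$, let
$$f_\sigma(x)=c_1m^{-p}\sum_{i=0}^{m-1}\sigma_i\,\psi(mx-i).$$
For $j\le3$ we have $\|f_\sigma^{(j)}\|_\infty\le Cc_1m^{j-p}$, so $f_\sigma\in\mathcal B_p$ when $c_1$ is a small absolute constant. For part (a), it suffices to prove each of the three terms separately.

**Empirical gap.** Take $m=2M$ and $\sigma$ uniformly random. At least half of the cells $[i/m,(i+1)/m)$ contain no sample, and their signs remain uniform given the data. By the triangle inequality, each such cell contributes at least $c_1m^{-p-1}\|\psi\|_{L^1}$ to the expected error. Hence some $f_\sigma$ has $\varepsilon^*\ge c_1m^{-p}/4$.

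**Parametric gap.** We use the following form of Warren's bound (Anthony and Bartlett 1999, Theorem 8.3). If $g_1,\dots,g_K$ are real polynomials of degree at most $D$ in $W\le K$ variables, then $(\mathbf 1\{g_j>0\})_{j\le K}$ takes at most $2(2eKD/W)^W$ values.

A neuron has $W=4N+2$ parameters, including $\alpha$ and $\beta$. Fix $m\ge W$ inputs $x_i$ and a latency $T'\le T$. All spike trains at these inputs are determined by which of the polynomials
$$\alpha v_n^t+\alpha\sum_{t'<t}e_{t'}\rho_n^{t'}-x_i-\beta,\qquad t<T',\quad e\in\{0,1\}^t,$$
are positive. There are at most $mN2^T$ of them, of degree at most $T$. Once the spike trains are fixed, the $m$ outputs are polynomials of degree at most $T+1$.

Count zero as a negative sign. Applying Warren's bound twice and summing over $T'$, the number $\Gamma$ of sign vectors of $(\hat f(x_i))_i$ satisfies
$$\log\Gamma\le CN(T+\log m).$$
Choose $m=\lceil K_0N(T+\log N)\rceil$. Then $\log m\le\log(2K_0)+2(T+\log N)$, so a large absolute $K_0$ gives $\Gamma e^{-m/8}\le1/2$.

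For $\theta\in[1/4,3/4]$, take $x_i=(i+\theta)/m$. Call $\theta$ *easy* for $\sigma$ if some neuron's sign vector differs from $\sigma$ in fewer than $m/4$ places. The easy set is semialgebraic, hence measurable. By Hoeffding's inequality and a union bound, each $\theta$ is easy for a uniform $\sigma$ with probability at most $\Gamma e^{-m/8}\le1/2$. So for some $\sigma$, the values of $\theta$ that are not easy have measure at least $1/4$.

A wrong sign at $x_i$ costs an error of at least $c_1m^{-p}$. For this $\sigma$ and every $\hat f\in\mathcal F_{N,T}$,
$$\|f_\sigma-\hat f\|_{L^1}=\frac1m\int_0^1\sum_i\Big|(f_\sigma-\hat f)\Big(\frac{i+\theta}m\Big)\Big|\,d\theta\ \ge\ \frac{c_1m^{-p}}{16}\ \ge\ c_2\big(N(T+\log N)\big)^{-p}.\tag{5}$$

**Quantization gap.** For one basis, the inputs producing a given spike train form an intersection of half-lines, hence an interval. Thus $\hat f$ is constant on each of at most $N2^T$ intervals $J$ that partition $[0,1]$. For $f(x)=x$, the error is at least $\sum_J|J|^2/4\ge1/(4N2^T)$. This proves (a).

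**Part (b).** Let $\Lambda=\log(2NA_0\tau_0)\ge\log2$ and $T_*=\lceil K_1\tau_0\Lambda\rceil$, with $K_1\ge1$. Discarding all steps $t\ge T_*$ gives a neuron in $\mathcal F_{N,T_*}$ and changes the output by at most
$$A_0\sum_{t\ge T_*}e^{-t/\tau_0}\le2A_0\tau_0e^{-K_1\Lambda}\le e^{-(K_1-1)\Lambda}.$$
By (5), some $f_\sigma$ has distance at least
$$d_*=c_2(4K_1N\tau_0\Lambda)^{-p}\ge c_2(4K_1)^{-3}e^{-6\Lambda}$$
from $\mathcal F_{N,T_*}$. For a large absolute $K_1$, the discarded part is at most $d_*/2$. The original neuron therefore has error at least $d_*/2$. ∎

## Appendix B: Proof of Theorem 2

The construction is homogeneous in $f$, so we assume $\|f\|_{(p)}\le1$. Throughout, $\beta=2\alpha$ and $x\in[0,1]$.

### B.1 Ramps and Staircases

**Lemma 4.** *For a $c$-basis, put $\ell_j=(2\alpha+c)\rho^j$ and $Z_j=\sum_{t<j}\alpha\rho^t(1-s[t])$. If $x\ge c$, the basis fires at every step, so $Z_j=0$. If $x<c$, then $0<c-x-Z_j\le\ell_j$ for all $j\ge0$.*

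*Proof.* By (4), $\alpha\rho^t=\ell_t-\ell_{t+1}$. Put $y_t=\ell_t-u[t]$, so that $y_0=c-x$. Then (1) becomes
$$s[t]=\mathbf 1\{y_t\le\ell_{t+1}\},\qquad y_{t+1}=y_t-\alpha\rho^t(1-s[t]).$$
In particular, $y_j=c-x-Z_j$. If $y_0\le0$, every step fires.

Otherwise $0<y_0\le\ell_0$, and we show $0<y_t\le\ell_t$ by induction. After a spike, $y_{t+1}=y_t\in(0,\ell_{t+1}]$. After a silent step, $y_{t+1}\le\ell_t-\alpha\rho^t=\ell_{t+1}$ and $y_{t+1}>\ell_{t+1}-\alpha\rho^t=c\rho^t\ge0$. ∎

A $0$-basis always fires, so its output is a constant that is at least $\alpha$. One such basis supplies all additive constants below.

**Lemma 5.** *At latency $T$, take $T$ bases with the same $v$ and $\rho$, and with $\delta_j=j/(2T)$ for $1\le j\le T$. For any $e\in\mathbb R^T$ they can produce $\alpha\sum_te_ts[t]$, with $\|w\|_1\le17^T\|e\|_\infty$.*

*Proof.* The bases have the same spike train. Let $\sum_t a_{jt}z^t$ be the Lagrange polynomial of the node $\delta_j$, and put $w_j=\sum_ta_{jt}e_t$. Interpolation reproduces $z^t$ for $t<T$, so $\sum_jw_j\delta_j^t=e_t$. Finally,
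$$\sum_{j,t}|a_{jt}|\le\sum_j\frac{(3/2)^{T-1}(2T)^{T-1}}{(j-1)!\,(T-j)!}=\frac{(6T)^{T-1}}{(T-1)!}\le17^T.\qquad∎$$

Fix an integer $k\ge1$ and set
$$h=2^{-k},\qquad L=2k+\lceil\log_2k\rceil+7,\qquad\alpha=2^L,\qquad T_k=L+3k.$$
We run all bases for $T_k$ steps. Since $T_k+1\le13k$ and $2^{-L}\le h^2/(128k)$,
$$(1+2^{-L})^{T_k+1}\le\kappa:=1+h^2/4.$$
Both $2\rho$ and $1+c/(2\alpha)$ lie in $[1,1+2^{-L}]$. Hence, for $t\le T_k$,
$$2^{L-t}\le\alpha\rho^t\le\kappa2^{L-t},\qquad\ell_t\le\kappa2^{L+1-t}.\tag{6}$$

The *ramp* $R_c=Z_{T_k}$ costs one $c$-basis, with $\delta=\rho$. By Lemma 4 and (6),
$$|R_c(x)-(c-x)_+|\le3h^3.\tag{7}$$

Let $t_*=L+k+1\le T_k$. Define the *staircase* and its ideal version by
$$S_c(x)=\sum_{t<t_*}2^{t_*-1-t}(1-s[t]),\qquad S_c^*(x)=\#\{j\in\mathbb Z_{\ge1}:jh<c-x\}.$$
By Lemma 5, $S_c$ costs $T_k$ bases.

**Lemma 6.** *We have $S^*_c(x)-S_c(x)\in\{0,1\}$. The difference is zero unless the fractional part of $(c-x)/h$ lies in $(0,h)$.*

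*Proof.* Both functions vanish for $x\ge c$. Let $y=c-x\in(0,2]$. By (6), $hS_c\le Z_{t_*}\le\kappa hS_c$ and $\ell_{t_*}\le\kappa h$. Lemma 4 then gives
$$0<y-hS_c\le\kappa h+2(\kappa-1)<h+h^2.$$
Now $S_c$ is an integer, and $S_c^*$ is the largest integer strictly below $y/h$. So $S_c$ equals $S_c^*$ or $S_c^*-1$, and the second case forces $0<y/h-S_c^*<h$. ∎

Write $x=(i+\theta)h$ and $c=(m+\phi)h$, with integers $i,m$ and $\theta,\phi\in[0,1)$. Counting directly,
$$S_c^*(x)=(m-1-i)_++\mathbf 1\{i<m\}\,\mathbf 1\{\theta<\phi\}.\tag{8}$$

### B.2 Uniform Approximation

**Lemma 7.** *For $f\in\mathcal B_p$, there is a neuron with at most $2^{k+1}+1$ bases and $T_k$ steps whose uniform error is at most $Ch^p$ if $p\le2$, and at most $C(kh)^p$ if $p>2$. Its decay factors do not depend on $f$, and it has $\bar\tau\le3$ and $A\le2^{Ck}$.*

*Proof.* **Step 1: linear interpolation.** Let $\Pi f$ interpolate $f$ linearly at the multiples of $h$, with slope $a_m$ on $[(m-1)h,mh]$. Put $a_{2^k+1}=0$ and $b_m=a_{m+1}-a_m$. Then
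$$\Pi f(x)=f(1)+\sum_{m=1}^{2^k}b_m(mh-x)_+.$$
Define $\hat f_0=f(1)+\sum_mb_mR_{mh}$, which uses $2^k+1$ bases.

If $p\le2$, then $\|f-\Pi f\|_\infty\le h^p$ and $\sum_m|b_m|\le2/h$. By (7), $\|f-\hat f_0\|_\infty\le h^p+6h^2\le7h^p$, as required.

From now on, let $p=2+\gamma$ with $0<\gamma\le1$. Since $f'$ is $1$-Lipschitz, $|b_m|\le2h$ for $m<2^k$. Hence $\sum_m|b_m|\le3$ and
$$\|\Pi f-\hat f_0\|_\infty\le9h^3.\tag{9}$$
Let $B$ be the $1$-periodic extension of $\theta(1-\theta)/2$ from $[0,1]$. It is $\frac12$-Lipschitz and vanishes at the integers. The interpolation remainder is
$$f(x)-\Pi f(x)=-h^2f''(\zeta)B(\theta)\tag{10}$$
for some $\zeta$ in the mesh cell of $x$.

**Step 2: resolving $f''$.** Let $q\ge0$ be the largest integer with $(k+1)2^{q+1}T_k\le2^k$. If there is none, then $k$ is bounded by an absolute constant and $\hat f_0$ already suffices. Otherwise $q<k$ and $2^{-q}\le Ck^2h$.

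For $0\le l\le q$, consider the level-$l$ intervals $I=[\iota2^{-l},(\iota+1)2^{-l})$, where $0\le\iota<2^l$. Let $F_l$ equal $f''(\iota2^{-l})$ on $I$, and put $F_l(1)=0$. Set $F_{-1}=0$ and $D_l=F_l-F_{l-1}$. Then $D_l$ takes a constant value $D_I$ on $I$, and
$$|D_I|\le2^{-l\gamma},\qquad\sum_{l=0}^qD_l=F_q.$$
Each half-open mesh cell lies in one level-$q$ interval, so (10) gives
$$|f(x)-\Pi f(x)+h^2F_q(x)B(\theta)|\le h^22^{-q\gamma}.\tag{11}$$
At $x=1$ the left side is zero.

**Step 3: resolving the periodic factor.** Fix a level-$l$ interval $I=[m_0h,m_1h)$ with index $\iota$. Put $\lambda=2^{l-q}$ and, for $0\le j<1/\lambda$,
$$\phi_j=\iota2^{-q}+j\lambda\in[0,1),\qquad J_j=B(\phi_j-\lambda)-B(\phi_j).$$
Then $|J_j|\le\lambda/2$, and $\sum_jJ_j=0$ by periodicity. Define
$$Q_I=\sum_jJ_j\big(S_{(m_1+\phi_j)h}-S_{(m_0+\phi_j)h}\big).$$
All these knots lie in $[0,2]$. Let $Q_I^*$ be the same sum with ideal staircases. The first term of (8) cancels because $\sum_jJ_j=0$, which leaves
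$$Q_I^*(x)=\mathbf 1_I(x)\sum_jJ_j\mathbf 1\{\theta<\phi_j\}.$$
The last sum telescopes to $B(\theta')-B(\phi_0-\lambda)$, where $\theta'$ is the largest point of $\phi_0+\lambda\mathbb Z$ not exceeding $\theta$. Since $|\theta'-\theta|\le\lambda$ and $|\phi_0-\lambda|\le\lambda$,
$$|Q_I^*(x)-\mathbf 1_I(x)B(\theta)|\le\lambda\,\mathbf 1_I(x).\tag{12}$$

**Step 4: assembling the correction.** Put
$$G=\sum_{l=0}^q\ \sum_{I\text{ of level }l}D_IQ_I,\qquad\hat f=\hat f_0-h^2G.$$
Within one level, the phases $(\iota+j2^l)2^{-q}$ are distinct multiples of $2^{-q}$ as $(\iota,j)$ varies. Since $h\le2^{-q}$, for a given $x$ at most one of them has the fractional part of $\phi_j-\theta$ in $(0,h)$. By Lemma 6, at most two staircases of that level differ from their ideal versions at $x$. They change $G(x)$ by at most $2^{-l\gamma}2^{l-q}$.

Combining this with (12), and using $\gamma\le1$,
$$|G(x)-F_q(x)B(\theta)|\le2\sum_{l=0}^q2^{-l\gamma}2^{l-q}\le2(q+1)2^{-q\gamma}.$$
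With (9) and (11), we obtain
$$\|f-\hat f\|_\infty\le Ckh^22^{-q\gamma}\le Ck^{1+2\gamma}h^{2+\gamma}\le C(kh)^p,$$
because $1+2\gamma\le2+\gamma=p$.

**Step 5: cost.** Each level uses $2\cdot2^l\cdot2^{q-l}=2^{q+1}$ staircases. So $G$ uses at most $(q+1)2^{q+1}T_k\le2^k$ bases, and the total is at most $2^{k+1}+1$.

In both cases, the decay factors were chosen independently of $f$ and are at most $2/3$. Hence $\bar\tau\le1/\log(3/2)<3$. The coefficients of the ramps and staircases are bounded, there are $O(2^k)$ of them, and $L,T_k=O(k)$. Lemma 5 therefore gives $A\le2^{Ck}$. ∎

*Remark.* Second-order accuracy needs no large parameters. With $\alpha=1$ and $N-1\ge1$ equally spaced knots, Lemma 4 and Step 1 give error at most $\frac18(N-1)^{-2}+9(2/3)^T$ on $\mathcal B_2$.

### B.3 Choice of Resolution

Given $N$ and $T$, take the largest $k\ge1$ with $2^{k+1}+1\le N$ and $T_k\le T$. If there is none, then $N\le4$ or $T\le11$, and the zero neuron satisfies the theorem. Otherwise maximality leaves two cases.

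- If $2^{k+2}\ge N$, then $h\le4/N$ and $k\le\log_2N$. The error in Lemma 7 is at most $CP_p(N)$.
- If $T<T_{k+1}=5k+\lceil\log_2(k+1)\rceil+12$, then $kh\,2^{T/6}\le Ck^{7/6}2^{-k/6}\le C$. The error is at most $C2^{-pT/6}$.

This proves the uniform bound for known $f$, together with the claims about the parameters.

### B.4 Training from Samples

Among the functions that agree with the samples, choose $g$ with least $\|g\|_{(p)}$, breaking ties by least $L^2$ norm. It exists by the Arzelà–Ascoli theorem, and $\|g\|_{(p)}\le1$. The training rule applies Section B.3 to $g$. It remains to show that $\mathbb E|f(x)-g(x)|\le CM^{-p}$ for each $x$. We may assume $M\ge3$.

Let $R$ be the distance from $x$ to its third nearest sample. Almost surely, $f-g$ has three distinct zeros in $J=[x-R,x+R]\cap[0,1]$. By Rolle's theorem, $(f-g)^{(j)}$ has a zero in $J$ for every $j\le\nu\le2$. Thus $|(f-g)^{(\nu)}|\le2|J|^{p-\nu}$ on $J$. Integrating $\nu$ times from these zeros gives
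$$|f(x)-g(x)|\le2(2R)^p.$$

For $r\le1$, the set $[x-r,x+r]\cap[0,1]$ has length at least $r$. So $R$ is stochastically dominated by the third smallest of $M$ uniform variables, whose third moment is $60/((M+1)(M+2)(M+3))$. Jensen's inequality gives $\mathbb ER^p\le60M^{-p}$. This completes the proof of Theorem 2. ∎

## Appendix C: Proof of Proposition 3

Take $\alpha=4$ and $\beta=1$, so that $z=u[0]/\alpha=(x+1)/4\in[1/4,1/2]$. No basis fires at $t=0$. If $\rho=v(1-v)$, then $v^t-\rho^t\ge v^{t+1}$ for $t\ge1$, so a basis that has fired keeps firing. With $v=1/4$, it fires from $t=1$ for every input and supplies a nonzero constant.

For the other $N-1$ bases, take $v=4^{-1/(T-1)}$, $\rho=v(1-v)$, and $\delta_j=v^j$ for $1\le j<N$. They share a first spike time $t_1\le T-1$, and $\tilde z=v^{t_1}$ satisfies $\max(1/4,vz)\le\tilde z\le z$. Basis $j$ outputs
$$\alpha\,\frac{\tilde z^{\,j}-v^{jT}}{1-v^j}.$$
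The neuron can therefore evaluate any polynomial of degree at most $N-1$ at $\tilde x=4\tilde z-1\in[0,1]$. Moreover,
$$0\le x-\tilde x\le2(1-v)\le\frac{3}{T-1}.$$
Choosing the best polynomial gives $|f(x)-\hat f(x)|\le\mathcal L_f|x-\tilde x|+E_{N-1}(f)$. ∎
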